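# The Price of Transferability: Sharp Bounds on Perturbations That Fool Every Accurate Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Charles, Rosenberg and Papailiopoulos showed that all linear classifiers fitting a training set share an adversarial direction, as do all two-layer ReLU networks with nonnegative output weights. We determine how long a single perturbation must be to fool all of these classifiers at once. For arbitrary data in $\mathbb R^d$, it suffices to move $d$ times the diameter of the data, and the factor $d$ is optimal in every norm. For $n$ points from a well-separated Gaussian mixture, we find the optimal length in closed form, with its leading constant. For linear classifiers it is $d$ times the signal strength at $n=d$, and it falls to $\sqrt{2d}$ times the signal strength at $n=2d$. The difference of the class means is an asymptotically optimal direction. In contrast, when $n$ is proportional to $d$, no multiple of the max-margin direction transfers at more than a vanishing fraction of the points. We also obtain the exact asymptotics for ReLU networks and for the Minkowski asymmetry of Gaussian polytopes.

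## 1 Introduction

A perturbation designed to fool one classifier often fools others (Szegedy et al., 2014), and one perturbation can work on many inputs (Moosavi-Dezfooli et al., 2017). Charles et al. (2019) gave an explanation that assumes nothing about training. They proved that the max-margin direction $w^*$ of a set $S$ is adversarial for every linear separator of $S$. They also proved that the difference of two oppositely labeled points is adversarial, on the negative class, for every accurate two-layer ReLU network with nonnegative output weights.

These theorems concern directions, so the distance travelled may depend on the classifier. Charles et al. propose a norm constraint as their first extension. They also assert, after their Corollary 6, that some fixed multiple of $w^*$ fools all separators at all points of $S$. We show that this assertion is false, and we find the optimal statement to replace it. Their theorems about directions are unaffected.

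Existing norm bounds answer different questions. Tramèr et al. (2017), building on Fawzi et al. (2018), attack along the difference of the class means and bound the distance needed on average. Dohmatob (2020) considers a translation that makes every classifier err on some fraction of inputs. In both cases, the inputs that are fooled may change with the classifier. Vardi et al. (2022) and Frei et al. (2023) construct short transferable perturbations for ReLU networks, restricted to KKT points of the max-margin problem. To our knowledge, the cost of transferring to all accurate classifiers has not been determined.

On the geometric side, the closest work is by Bakhshi et al. (2024) and Stojnic (2024). They find the exact asymptotic value of a Gaussian linear program, which measures how far a Gaussian polytope extends from the origin in a typical direction. Order-of-magnitude estimates of this kind go back to Garnaev and Gluskin (1984) and Gluskin (1988). Gluskin and Litvak (2008) give deterministic lower bounds on the asymmetry of polytopes with few vertices. Our attacker in effect chooses the center of the polytope after seeing the data. The main task is therefore to prove a sharp bound for all centers simultaneously.

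**Our Contributions:** In Section 3 we find the optimal worst-case bound for linear classifiers. We then prove matching upper and lower bounds for Gaussian data, including an all-or-nothing threshold, and show that the max-margin direction fails at every length. In Section 4 we solve the same problem for two-layer ReLU networks. The proofs are in the appendix.

## 2 Overview

**Notation:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $P_K$ for the Euclidean projection onto a closed convex set $K$. Norms are Euclidean unless stated otherwise. All limits are as $n\to\infty$, and $A\ll B$ means $A/B\to0$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-C})$ for every fixed $C$. A random quantity is $o(1)$ w.h.p. if, for each fixed $\epsilon>0$, its absolute value is at most $\epsilon$ w.h.p.

Let $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ contain both labels. A classifier is *$S$-accurate* if it is correct on all of $S$. A linear classifier $(w,b)$ is correct on $(x,y)$ if $y(\langle w,x\rangle+b)>0$.

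**Definition.** For a given family of classifiers, a vector $v$ *transfers at* $x_i$ if no $S$-accurate member of the family is correct on $(x_i-y_iv,\,y_i)$. The *transfer radius* $\tau_{\rm lin}(S)$ is the infimum of $\|v\|$ over the vectors that transfer at every point of $S$ for linear classifiers.

A transferable direction need not contain any such vector. Give $(0,1)$ and $(1,1)$ the label $+1$, and give $(0,-1)$ the label $-1$. Then $w^*=(0,1)$. For every $\eta>0$, the classifier $w=(1,\eta)$, $b=0$ is $S$-accurate. It remains correct at $(1,1)-cw^*$ whenever $c\le1/\eta$. So no single $c$ works for all separators.

To study typical data, we use the *Gaussian model*. Here $n$ is even, each label occurs $n/2$ times, and the vectors $z_i=y_ix_i$ are independent with law $N(\mu e_1,I_d)$.

The answer involves one function. For $0<D<n$, let $G$ be standard normal, choose $\kappa$ with $\mathbb P(G\le\kappa)=D/n$, and set

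$$
m_+=\mathbb E(G-\kappa)_+,\qquad m_-=\mathbb E(\kappa-G)_+,\qquad \Psi(n,D)=\sqrt{n\,\frac{m_-}{m_+}} .
$$

**Theorem 1 (informal).** *In the well-separated Gaussian model, $\tau_{\rm lin}(S)=(1+o(1))\,\Psi(n,d)\,\mu$ when $\min(d,n-d)\gg\ln n$.*

Theorem 4 is the formal version and also treats $n\le d+1$. Together with the Gaussian tail estimates, it gives the following values.

| Range | Asymptotic value of $\tau_{\rm lin}(S)/\mu$ |
|---|---|
| $d/\mu^2\ll n\le d+1$ | $n$ |
| $n=d+k$ with $\ln n\ll k\ll n$ | $n\sqrt{2\ln(n/k)/k}$ |
| $n=2d$ | $\sqrt n$ |
| $\ln n\ll d\ll n$ | $\sqrt{d/(2\ln(n/d))}$ |

A perturbation of norm $(1+o(1))\mu$ already fools the Bayes classifier on all of $S$, so the table gives the extra factor paid for transferability. This factor peaks at the interpolation threshold $n\approx d$.

**Theorem 2 (informal).** *For two-layer ReLU networks with nonnegative output weights, the transfer radius in the Gaussian model is $(1+o(1))\,\Psi(n/2,d)\sqrt{4\mu^2+d}$ when $\min(d,n/2-d)\gg\ln n$.*

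The formal version is Theorem 10.

## 3 Linear Classifiers

### 3.1 Arbitrary Data

A well-chosen direction always has a multiple that transfers everywhere.

**Theorem 3.** *Fix any norm on $\mathbb R^d$, and use it to measure both the transfer radius and the diameter. Every linearly separable $S$ satisfies $\tau_{\rm lin}(S)\le d\cdot\operatorname{diam}(S)$. For every $d$ and every norm, the factor $d$ cannot be lowered.*

### 3.2 Gaussian Data

We use two assumptions.

**Assumption A1.** $\mu\gg\sqrt{\ln n}$.

**Assumption A2.** $\min(d,n-d)\gg\ln n$.

Under A1, the first coordinate separates $S$ w.h.p. with margin $(1-o(1))\mu$. Let $\bar z=\frac1n\sum_iz_i$, which is half the difference of the class means.

**Theorem 4.** *Assume A1 and A2, fix $\epsilon>0$, and write $\Psi=\Psi(n,d)$. In the Gaussian model, the following hold w.h.p.*

1. *The vector $(1+\epsilon)\Psi\bar z$ transfers at every point, and $\|\bar z\|=(1+o(1))\mu$.*
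2. *For every $\ell$, every $v$ that transfers at $\ell$ points has $\|v\|\ge(1-\epsilon)\frac\ell n\Psi\mu$.*
3. *If $n/d\to\alpha\in(1,\infty)$, every $v$ with $\|v\|\le(1-\epsilon)\Psi\mu$ transfers at fewer than $\epsilon n$ points.*

*In particular, $\tau_{\rm lin}(S)=(1+o(1))\Psi\mu$. If A2 is replaced by $d/\mu^2\ll n\le d+1$, then $\tau_{\rm lin}(S)=(1+o(1))n\mu$ w.h.p.*

Thus the direction used by Tramèr et al. (2017) is optimal, down to the leading constant. In the setting of part 3, the best achievable fraction of points jumps from $0$ to $1$ as the budget passes $\Psi\mu$.

**Note.** The order of the quantifiers matters. By Markov's inequality, $\bar z/\epsilon$ fools each separator on all but an $\epsilon$ fraction of $S$. Part 3 shows that, nevertheless, almost every point survives this attack for some separator.

We deduce Theorem 4 from a statement about random subspaces. Let $V\subset\mathbb R^n$ be a uniformly random subspace of dimension $D$, where $\min(D,n-D)\gg\ln n$. Let $y\in\mathbb R^n$ be either zero or a fixed sign vector with sum zero. Let $a\in\mathbb R^n$ be independent of $V$, with $\|a-\mathbf 1\|_\infty=o(1)$ w.h.p. Put

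$$E=\operatorname{span}(a,y)+V.$$

The nonnegative vectors of $E$ will be the lists of margins of the separators. We say that $\lambda\in[0,\infty)^n$ *covers* an index $i$ if $\langle\lambda,u\rangle\ge u_i$ for every nonnegative $u\in E$.

**Theorem 5.** *Fix $\epsilon>0$ and write $\Psi=\Psi(n,D)$. The following hold w.h.p.*

1. *The vector $(1+\epsilon)\frac\Psi n\mathbf 1$ covers every index.*
2. *For every $\ell$, every $\lambda$ that covers $\ell$ indices has $\|\lambda\|_1\ge(1-\epsilon)\frac\ell n\Psi$.*
3. *If $D/n\to\delta\in(0,1)$, every $\lambda$ that covers at least $\epsilon n$ indices has $\|\lambda\|_1\ge(1-\epsilon)\Psi$.*

For the lower bound, we build for each point a classifier with a very large margin at that point. We also arrange that the average of these classifiers has a small margin at every point. The second property is what handles perturbations chosen after seeing the data.

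**Definition.** An *$\epsilon$-spike system* on $T\subseteq[n]$ is a family of nonnegative vectors $u^{(i)}\in\{c\mathbf 1:0\le c\le2\}+V$, indexed by $i\in T$, such that

- **(S1)** $u^{(i)}_i\ge(1-\epsilon)\Psi(n,D)$ for all $i\in T$;
- **(S2)** $\langle u^{(i)},\mathbf 1\rangle\le(1+\epsilon)n$ and $|\langle u^{(i)},y\rangle|\le\epsilon n$ for all $i\in T$;
- **(S3)** $\sum_{i\in T\setminus\{j\}}u^{(i)}_j\le(1+\epsilon)|T|$ for all $j\in[n]$.

**Lemma 6.** *Fix $\epsilon\in(0,1)$. W.h.p. there is an $\epsilon$-spike system on $[n]$. If $D/n\to\delta\in(0,1)$, then w.h.p. there is one on every $T$ with $|T|\ge\epsilon n$.*

The upper bound follows by applying the same lemma to the orthogonal complement of $E$. The two bounds meet because the symmetry of $G$ gives

$$\Psi(n,D)\,\Psi(n,n-D)=n.\tag{3.1}$$

Theorem 5 also has a purely geometric consequence. The *Minkowski asymmetry* of a convex body $K$ is the least $s$ such that $-(K-c)\subseteq s(K-c)$ for some $c\in K$.

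**Corollary 7.** *Under A2, the convex hull of $n$ independent standard Gaussian points in $\mathbb R^d$ has Minkowski asymmetry $(1+o(1))\Psi(n,d)$ w.h.p.*

### 3.3 The Max-margin Direction

The three-point example of Section 2 reflects typical behavior in high dimension. Moreover, the classifiers that resist the attack can generalize well.

**Theorem 8.** *In the Gaussian model, assume A1 and $n/d\to\alpha\in(0,\infty)$. W.h.p. there is a set $H$ of $o(n)$ indices with the following property. For every $c>0$, some $S$-accurate linear classifier is correct on $(x_i-cy_iw^*,y_i)$ for all $i\notin H$. On fresh data, this classifier has error $o(1)$ both with and without the perturbation $-cyw^*$, uniformly in $c$.*

## 4 Two-layer ReLU Networks

We now consider networks of any width that output $+1$ exactly when

$$\sum_lc_l\max\{0,\langle w_l,x\rangle+b_l\}>\theta,\qquad c_l\ge0,\quad\theta\ge0.$$

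The region labeled $-1$ is convex, which is the property used by Charles et al. (2019). As they do, we attack only the negative class. Let $P$ and $N$ be the sets of positive and negative points of $S$. Let $\tau_{\rm ReLU}(S)$ be the infimum of $\|v\|$ over the vectors that transfer at every point of $N$ for this family.

**Theorem 9.** *In every norm, $\tau_{\rm ReLU}(S)\le d\cdot\operatorname{diam}(S)$. The factor $d$ cannot be lowered, even for linearly separable $S$.*

The two families therefore have the same worst case. On Gaussian data they differ.

**Theorem 10.** *Consider the Gaussian model with any $\mu\ge0$. W.h.p.,*

$$
\tau_{\rm ReLU}(S)=(1+o(1))\sqrt{4\mu^2+d}\cdot
\begin{cases}n/2&\text{if }n\le2d,\\ \Psi(n/2,d)&\text{if }\min(d,n/2-d)\gg\ln n.\end{cases}
$$

*In both cases, w.h.p., for all $p\in P$ and $x_0\in N$, no positive multiple of $p-x_0$ transfers at any point of $N$ other than $x_0$.*

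The vector $p-x_0$ is the direction constructed by Charles et al. Our proof shows that replacing $x_0$ by the mean of $N$ makes it asymptotically optimal.

Theorems 4 and 10 also quantify their observation that ReLU networks are the harder targets. If A1 holds and $n/d\to\alpha\in(2,\infty)$, then $\tau_{\rm ReLU}/\tau_{\rm lin}$ has order $1+\sqrt d/\mu$. At $n=2d$, the ratio is asymptotic to $\sqrt{2d+d^2/(2\mu^2)}$.

## 5 Conclusion

Fitting the same data forces classifiers to share an adversarial direction, but a perturbation shared by all of them can be very long. Under A1 and A2, its optimal norm is of larger order than the norms of the data points themselves. For such data, a guarantee that short perturbations transfer must therefore use more about the classifiers than their training accuracy.

We have not determined the leading constant for linear classifiers when $0<n-d-1=O(\ln n)$, when $n$ is exponential in $d$, or when $\mu=O(\sqrt{\ln n})$. It would also be useful to know how the radius shrinks when the classifiers must achieve a prescribed margin.

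## Appendix A: Proof of Results

### A.1 Tools

Besides Farkas' lemma and standard tail bounds, we use the following published results.

**(T1)** (Minkowski; see Grünbaum, 1963.) Let $K\subset\mathbb R^d$ be compact and convex, with centroid $c$. Every affine $f$ that is nonnegative on $K$ satisfies $\max_Kf\le(d+1)f(c)$.

**(T2)** Let $\gamma$ be the standard Gaussian measure. An intersection of origin-symmetric slabs has measure at least the product of their measures (Šidák, 1967). For closed $B$, we have $\gamma(B)\,\gamma\{\xi:\operatorname{dist}(\xi,B)\ge s\}\le e^{-s^2/4}$ (Maurey, 1991).

**(T3)** (Kashin, 1977; Szarek, 1978.) For each $\delta_0>0$ there are $C,c>0$ with the following property. If $V\subset\mathbb R^n$ is uniformly random of dimension at least $\delta_0n$, then with probability at least $1-e^{-cn}$, all $p\in V^\perp$ satisfy $\|p\|\le C\|p\|_1/\sqrt n$. By duality, on this event,

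$$\min_{r'\in V}\|r-r'\|_\infty\le C\operatorname{dist}(r,V)/\sqrt n\quad\text{for all }r\in\mathbb R^n.$$

**(T4)** (Amelunxen et al., 2014, Theorem I.) Let $C\subset\mathbb R^m$ be a closed convex cone, $V'$ a uniformly random subspace, and $g$ a standard Gaussian vector. If $\mathbb E\|P_Cg\|^2+\dim V'\ge m+s$ with $s>0$, then $\mathbb P(C\cap V'=\{0\})\le4e^{-s^2/(8m)}$.

**(T5)** Let $K$ be compact and convex, and let $V$ be a subspace. After $M$ steps of $r\leftarrow P_K(P_Vr)$ from a point of $K$,

$$\operatorname{dist}(r,V)^2\le\operatorname{dist}(K,V)^2+\operatorname{diam}(K)^2/M.$$

This is Theorem 3.1 of Beck and Teboulle (2009), applied to $\frac12\operatorname{dist}(\cdot,V)^2$ on $K$.

**(T6)** (Davidson and Szarek, 2001.) For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.

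### A.2 Proof of Theorems 3 and 9

Let $Z\subset\mathbb R^d$ be finite. Let $c$ be the centroid of $K=\operatorname{conv}(Z\cup\{0\})$, and put $v=(d+1)c$. By (T1),

$$\langle w,v\rangle\ge\max_{z\in Z}\langle w,z\rangle\quad\text{whenever }\langle w,\cdot\rangle\ge0\text{ on }Z.\tag{A.1}$$

For any $\theta\in\mathbb R^d$, let $h=\max_K\langle\theta,\cdot\rangle$. Applying (T1) to $h-\langle\theta,\cdot\rangle$ at the point $0$ gives $\langle\theta,v\rangle\le dh$. Hence $v\in dK$, so $\|v\|\le d\max_{z\in Z}\|z\|$ in every norm.

For linear classifiers, take $Z=P-N$, where $P$ and $N$ are the two classes. Let $(w,b)$ be $S$-accurate. For $p\in P$ and $q\in N$, the number $\langle w,p-q\rangle$ is the sum of the positive margins at $p$ and $q$. By (A.1), $\langle w,v\rangle$ exceeds every margin $y_i(\langle w,x_i\rangle+b)$. So $v$ transfers everywhere.

For ReLU networks, define $C_p=\operatorname{cone}(p-N)$ for $p\in P$. For $x\in N$ we have

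$$v-(p-x)\in C_p\ \Longrightarrow\ v\text{ transfers at }x.\tag{A.2}$$

Indeed, the hypothesis gives $x+v=p+s(p-q)$ with $s\ge0$ and $q\in\operatorname{conv}N$. Any convex set that contains $N$ and $x+v$ must then contain $p$. Now take $Z=p-N$ for any $p\in P$. By (A.1) and Farkas' lemma, the hypothesis of (A.2) holds for every $x\in N$.

For optimality, choose a basis $z_1,\dots,z_d$ of vectors within distance $\eta<1$ of a unit vector $e$. Let $P=\{0\}$ and $N=\{-z_1,\dots,-z_d\}$. The diameter is at most $1+\eta$. Suppose that $v=\sum_j\lambda_jz_j$ transfers on $N$ for either family.

Fix $i$ and $s\in(0,1)$. Define $(w,b)$ by $\langle w,z_i\rangle=1$, $\langle w,z_j\rangle=2s$ for $j\ne i$, and $b=s$. This separator is also a network of width one. Fooling it at $-z_i$ requires $\lambda_i+2s\sum_{j\ne i}\lambda_j\ge1-s$. Letting $s\to0$ gives $\lambda_i\ge1$. Evaluating a norming functional of $e$ at $v$ now gives $\|v\|\ge d(1-\eta)$. Let $\eta\to0$. ∎

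### A.3 Proof of Theorem 4

Write $z_j=(\mu a_j,\xi_j)$ with $\xi_j\in\mathbb R^{d-1}$. By A1, $\|a-\mathbf 1\|_\infty=o(1)$ w.h.p. Let $V$ be the column space of the matrix with rows $\xi_j$. Under A2, it is uniformly random of dimension $d-1$ and independent of $a$. As $(w,b)$ varies, the vector $u$ with entries $u_j=\langle w,z_j\rangle+by_j$ ranges over $E$.

A vector $v$ transfers at $x_i$ if and only if

$$\langle w,v\rangle\ge u_i\quad\text{for all }(w,b)\text{ with }u\ge0.\tag{A.3}$$

The definition asks for this only when $u>0$. Adding a vanishing positive multiple of $e_1$ to $w$ extends it to $u\ge0$.

Since $\sum_jy_j=0$, we have $\langle w,\bar z\rangle=\langle\mathbf 1,u\rangle/n$. Also, $\|\bar z-\mu e_1\|\le1+\sqrt{d/n}=o(\mu)$ w.h.p. Part 1 therefore follows from part 1 of Theorem 5. Here we use $\Psi(n,d-1)\sim\Psi(n,d)$, which is justified at the start of Section A.4.

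Now suppose that (A.3) holds for some $i$. Then $\langle w,v\rangle\ge0$ whenever $u\ge0$. Farkas' lemma gives $\lambda\ge0$ with $v=\sum_j\lambda_jz_j$ and $\sum_j\lambda_jy_j=0$. Hence $\langle w,v\rangle=\langle\lambda,u\rangle$, so $\lambda$ covers every index at which $v$ transfers. Moreover,

$$\|v\|\ge\langle v,e_1\rangle=\mu\langle\lambda,a\rangle\ge(1-o(1))\mu\|\lambda\|_1.$$

Parts 2 and 3 follow from Theorem 5 with a smaller $\epsilon$.

If $n\le d+1$, then $E=\mathbb R^n$ almost surely. So $\lambda$ covers $i$ exactly when $\lambda_i\ge1$. The same argument gives $(1-o(1))n\mu\le\tau_{\rm lin}(S)\le n\|\bar z\|$. ∎

**Note.** The proof applies unchanged to condition (A.3) with $y=0$, which corresponds to classifiers without a bias. In that version $n$ may be odd, and the last case requires $n\le d$.

### A.4 Proof of Theorem 5 and Corollary 7

As $\kappa\to\infty$, we have $m_-\sim\kappa$, $m_+\sim\mathbb P(G>\kappa)/\kappa$ and $\kappa^2\sim-2\ln\mathbb P(G>\kappa)$. Together with (3.1), this gives

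$$\Psi(n,n-k)\sim n\sqrt{\frac{2\ln(n/k)}k},\qquad\Psi(n,k)\sim\sqrt{\frac k{2\ln(n/k)}}\qquad(k\ll n).\tag{A.4}$$

Also, $\Psi(n,D)/\sqrt n$ is a continuous positive function of $D/n$. Consequently, throughout our range, $1\ll\Psi\ll n$, and changing $D$ by $O(1)$ changes $\Psi$ by a factor $1+o(1)$.

It suffices to prove the theorem for small $\epsilon$, with factors $1\pm O(\epsilon)$. Condition on $a$, with $\|a-\mathbf 1\|_\infty\le\epsilon$. In each vector of a spike system, replace the summand $c\mathbf 1$ by $(1+2\epsilon)ca$. This raises every entry by an amount in $[0,8\epsilon]$. The new vectors lie in $\mathbb Ra+V$, are nonnegative, and satisfy (S1)–(S3) with errors $O(\epsilon)$. We use these modified systems below.

*Parts 2 and 3.* Suppose that $\lambda$ covers every index of $T$, and take a system on some $T_0\supseteq T$. Put $\beta=(1-\epsilon)\Psi$. For $i\in T$,

$$\sum_{j\ne i}\lambda_ju^{(i)}_j\ \ge\ \max\{0,(1-\lambda_i)u^{(i)}_i\}\ \ge\ (1-\lambda_i)\beta.$$

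Summing over $i\in T$ and using (S3) gives

$$\|\lambda\|_1\ge\frac{\beta|T|}{(1+O(\epsilon))|T_0|+\beta}.$$

Recall that $\beta=o(n)$. Take $T_0=[n]$ for part 2 and $T_0=T$ for part 3.

*Part 1.* Let $Q=\operatorname{span}(a,y)$ and $k=n-D-\dim Q$. By rotation invariance, $E^\perp$ is a uniformly random $k$-dimensional subspace of $Q^\perp$. We can therefore couple it with a uniformly random $k$-dimensional subspace $\tilde V\subset\mathbb R^n$ so that $E^\perp=P_{Q^\perp}\tilde V$.

Take a modified spike system $(p^{(i)})_{i\in[n]}$ for $\tilde V$. Then $p^{(i)}-P_Qp^{(i)}\in E^\perp$. Let $a'=a-\langle a,y\rangle y/n$. This vector is orthogonal to $y$ and has entries $1+O(\epsilon)$. By (S2) and nonnegativity, every entry of

$$P_Qp^{(i)}=\frac{\langle p^{(i)},a'\rangle}{\|a'\|^2}\,a'+\frac{\langle p^{(i)},y\rangle}n\,y$$

is at most $1+O(\epsilon)$. So every nonnegative $u\in E$ satisfies

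$$(1-\epsilon)\Psi(n,k)\,u_i\le\langle u,p^{(i)}\rangle=\langle u,P_Qp^{(i)}\rangle\le(1+O(\epsilon))\langle u,\mathbf 1\rangle.$$

By (3.1), $1/\Psi(n,k)\sim\Psi(n,D)/n$. This proves part 1.

*The corollary.* The inclusion $-(K-c)\subseteq s(K-c)$ says that $c-(x-c)/s\in K$ for all $x\in K$. Equivalently, $\max_Kf\le(1+s)f(c)$ for every affine $f$ that is nonnegative on $K$.

The values of affine functions at the $n$ points form the space $E$ with $a=\mathbf 1$, $y=0$ and $D=d$. Write $c$ as a convex combination of the points, and multiply its weights by $1+s$. The inclusion then says that the resulting vector $\lambda$ covers every index. So the asymmetry plus one is the least $\|\lambda\|_1$ of such a vector, and Theorem 5 applies. ∎

### A.5 Proof of Lemma 6

By passing to subsequences, we may assume that $D/n\to\delta\in[0,1]$. We give a separate construction in each of three cases.

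#### Case 1: $\delta=0$

We project a Gaussian vector onto a large symmetric body, as in Rothvoss (2017). Realize $V$ as the column space of a Gaussian matrix with rows $\xi_1,\dots,\xi_n\in\mathbb R^D$. Since $D\gg\ln n$, w.h.p. all rows have norm $(1+o(1))\sqrt D$. Let $R=\max_j\|\xi_j\|$ and $s=\sqrt{2\ln(n/D)}$. Define

$$B_i=\{w:|\langle w,\xi_j\rangle|\le s\|\xi_j\|\text{ for all }j\ne i\},\qquad w_i=P_{B_i}\xi_i.$$

We have $\mathbb P(|G|>s)=o(D/n)$, so (T2) gives $\gamma(B_i)\ge e^{-o(D)}$. Since $\xi_i$ is independent of $B_i$, (T2) also gives $\|w_i-\xi_i\|=o(\sqrt D)$ w.h.p., simultaneously for all $i$.

Set $F_{ij}=\langle w_i,\xi_j\rangle/(sR)$ and $u^{(i)}_j=1+F_{ij}$. Then $u^{(i)}\in\mathbf 1+V$, and $|F_{ij}|\le1$ for $j\ne i$. By (A.4), $F_{ii}=(1+o(1))\sqrt D/s\sim\Psi$. This proves nonnegativity and (S1).

Replacing each $\xi_j$ by $\sigma_j\xi_j$, with $\sigma_j\in\{\pm1\}$, leaves every $B_i$ unchanged and replaces $F_{ij}$ by $\sigma_i\sigma_jF_{ij}$. Thus $F$ has the same law as $(\sigma_i\sigma_jF_{ij})$ for independent random signs. By Hoeffding's inequality, w.h.p. all of the sums

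$$\sum_{j\ne i}F_{ij},\qquad\sum_{j\ne i}y_jF_{ij},\qquad\sum_{i\ne j}F_{ij}$$

are $o(n)$. Since also $F_{ii}=o(n)$, (S2) and (S3) follow.

#### Case 2: $\delta=1$

Let $k=n-D$. Realize $V=\ker A$, where $A$ has independent Gaussian columns $\xi_1,\dots,\xi_n\in\mathbb R^k$. Put $\theta_j=\xi_j/\|\xi_j\|$. Since $\ln n\ll k\ll n$, the following hold w.h.p.:

- $\|\xi_j\|=(1+o(1))\sqrt k$ for all $j$;
- $\langle\theta_i,\theta_j\rangle=o(1)$ for all $i\ne j$;
- all singular values of $A$ are at least $\sqrt n/2$.

Let $s=(1-\epsilon/2)\sqrt{2\ln(n/k)/k}$, and define an undirected graph with neighborhoods

$$\Gamma_i=\{j\ne i:\langle\theta_i,\theta_j\rangle\le-s\}.$$

Let $q$ be the probability of an edge. The density of $\langle\theta_1,\theta_2\rangle$ is $c_k(1-t^2)^{(k-3)/2}$, where $c_k=\Theta(\sqrt k)$. Integrate it over $[-s-k^{-1/2},-s]$. Since $s\to0$ and $ks^2\to\infty$, we obtain

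$$q\ge e^{-(1+o(1))ks^2/2}=(k/n)^{(1-\epsilon/2)^2+o(1)}.$$

Hence $m:=nq\gg k$. Given $\theta_i$, the edges at $i$ are independent. By Chernoff's bound, w.h.p. $|\Gamma_i|=(1+o(1))m$ and $\sum_{j\in\Gamma_i}y_j=o(m)$ for all $i$.

Write $\sum_{j\in\Gamma_i}\theta_j=-\beta_i\theta_i+\rho_i$, where $\rho_i\perp\theta_i$. Then $s|\Gamma_i|\le\beta_i=o(m)$.

To bound $\rho_i$, condition on $\theta_i$ and on its inner products with the other $\theta_j$. Now $\rho_i$ is a sum of $|\Gamma_i|$ independent rotation-invariant vectors in $\theta_i^\perp$, each of length at most one. Its one-dimensional marginals are subgaussian with variance proxy $|\Gamma_i|/(k-1)$. A union bound over a $\frac12$-net of size $5^{k-1}$ gives $\|\rho_i\|\le6\sqrt{|\Gamma_i|}$ w.h.p.

Define the nonnegative vectors

$$r^{(i)}=\frac{n\sqrt k}m\Bigg(\frac{\beta_i}{\|\xi_i\|}e_i+\sum_{j\in\Gamma_i}\frac{e_j}{\|\xi_j\|}\Bigg).$$

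The entries on $\Gamma_i$ are $(1+o(1))n/m$. The $i$th entry is $o(n)$, and by (A.4) it is at least $(1-o(1))ns\sim(1-\epsilon/2)\Psi$. So these vectors satisfy (S1), and they satisfy (S2) with error $o(1)$. Because the graph is undirected, they also satisfy (S3) with error $o(1)$.

It remains to move them into $\mathbb R\mathbf 1+V$. We have $Ar^{(i)}=(n\sqrt k/m)\rho_i$, so

$$\operatorname{dist}(r^{(i)},V)=O\big(\sqrt{nk/m}\big)=o(\sqrt n).$$

By (T3), there are $\tilde r^{(i)}\in V$ with $\|\tilde r^{(i)}-r^{(i)}\|_\infty\le\eta=o(1)$. Put $u^{(i)}=\tilde r^{(i)}+\eta\mathbf 1$. Then $r^{(i)}\le u^{(i)}\le r^{(i)}+2\eta\mathbf 1$, so these vectors form an $\epsilon$-spike system.

#### Case 3: $0<\delta<1$

Here (T4) supplies individual spikes. To obtain (S3), we find many nearly orthogonal spikes and average them. Nearly orthogonal replicas play a related role in spin glass theory (Subag, 2018).

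**Step 1: a scalar profile.** Let $\kappa$ and $m_\pm$ correspond to $\mathbb P(G\le\kappa)=\delta$. Put $\psi=\sqrt{m_-/m_+}$ and $t=(1-\epsilon/2)\psi\sqrt n$, so that $t\sim(1-\epsilon/2)\Psi$.

Gaussian integration by parts gives $\mathbb E[G(G-\kappa)_+]=1-\delta$. Since $m_-=m_++\kappa$, the variance of $(G-\kappa)_+$ is $1-\delta-m_+m_-$. So the centered function $\phi_0(g)=(g-\kappa)_+/m_+-1$ satisfies

$$\big(\mathbb E[G\phi_0(G)]\big)^2=(1-\delta)\big(\mathbb E[\phi_0(G)^2]+\psi^2\big).$$

Truncate $(g-\kappa)_+$ at a large constant, divide by its new mean, and subtract one. Since $t^2/n$ is a constant smaller than $\psi^2$, this produces a constant $L\ge1$ and a function $\phi:\mathbb R\to[-1,L]$ such that

$$\mathbb E\phi(G)=0,\qquad\mathbb E[G\phi(G)]>0,\qquad\frac{(\mathbb E[G\phi(G)])^2}{\mathbb E[\phi(G)^2]+t^2/n}>1-\delta.\tag{A.5}$$

**Step 2: one spike.** Let $W\subset\mathbb R^n$ be a fixed subspace of dimension at most $\ln^3n$. Call $i$ *light* for $W$ if $\|P_We_i\|\le n^{-1/3}$. For light $i$, define

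$$K(i,W)=\{r\in\mathbb R^n:\ r_i=t,\ \ -1\le r_j\le L\text{ for }j\ne i,\ \ \|P_Wr\|\le n^{1/4}\}.$$

This set is compact and convex, and it contains $te_i$ for large $n$. Let $V'$ be a uniformly random subspace of $W^\perp$ of dimension at least $D-\ln^3n$. We claim that

$$\mathbb P\big(\operatorname{dist}(K(i,W),V')>n^{1/4}\big)\le e^{-cn},\tag{A.6}$$

where $c>0$ does not depend on $i$ or $W$.

Let $C$ be the cone generated by $P_{W^\perp}K(i,W)$. This generating set does not contain $0$, because $t>n^{1/4}$. Hence $C$ is closed.

For a standard Gaussian $g\in\mathbb R^n$, define $r$ by $r_i=t$ and $r_j=\phi(g_j)$ for $j\ne i$. Then $\mathbb E\|P_W(r-te_i)\|^2\le L^2\dim W$ and $t\|P_We_i\|=O(n^{1/6})$. Using also the law of large numbers, with probability $1-o(1)$ we have $r\in K(i,W)$ and

$$\langle P_{W^\perp}r,g\rangle=n\,\mathbb E[G\phi(G)]+o(n),\qquad\|P_{W^\perp}r\|^2\le t^2+n\,\mathbb E[\phi(G)^2]+o(n).$$

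Every nonzero $r'\in C$ satisfies $\|P_Cg\|\ge\langle r',g\rangle/\|r'\|$. So (A.5) gives $\mathbb E\|P_Cg\|^2\ge(1-\delta+c')n$ for a constant $c'>0$. Apply (T4) inside $W^\perp$. Except with exponentially small probability, $V'$ contains a nonzero point of $C$, and therefore a point of $P_{W^\perp}K(i,W)$. This proves (A.6).

**Step 3: adaptive queries.** We use the conditioning method of Bolthausen (2014), in the rotation-invariant form familiar from Rangan et al. (2019). Suppose that $V$ is accessed only through queries $q\mapsto P_Vq$. Each query may depend on earlier answers and on independent randomness. Let $W$ be the span of the queries and answers so far.

Since $W$ is invariant under $P_V$, we have $V=(V\cap W)\oplus V'$ with $V'=V\cap W^\perp$. The first summand is the span of the answers. Given the history, $V'$ is uniformly random in $W^\perp$, and it has dimension at least $D-\dim W$.

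The uniformity follows by induction. The next query can be replaced by its component $q$ in $W^\perp$. The law of $V'$ is invariant under the orthogonal maps of $W^\perp$ that fix $q$, and the answer is equivariant under these maps. So, given the answer, the law is invariant under all orthogonal maps of $W^\perp$ that fix both $q$ and the answer.

**Step 4: nearly orthogonal spikes.** Let $M=\lceil\ln n\rceil$, and draw $i_1,\dots,i_M$ independently and uniformly from $[n]$. First query $\mathbf 1$ and $y$. Then, for $l=1,\dots,M$, perform the following round.

1. Let $W$ be the current span. If $i_l$ is not light for $W$, stop.
2. With $K=K(i_l,W)$ held fixed, run $M$ steps of $r\leftarrow P_K(P_Vr)$ from $te_{i_l}$.
3. Call the result $r^l$, and query it.

There are $O(\ln^2n)$ queries in all, so $\dim W\le\ln^3n$ throughout. Call the run *successful* if it does not stop and every round has $\operatorname{dist}(K,V)\le n^{1/4}$.

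Since $\sum_i\|P_We_i\|^2=\dim W$, at most $n^{2/3}\ln^3n$ indices are not light. So, for every fixed $V$, the run stops with probability $o(1)$. By Step 3 and (A.6), the other kind of failure has overall probability at most $Me^{-cn}$. By Markov's inequality, w.h.p. $V$ is such that the run succeeds with conditional probability $1-o(1)$.

Let $X_i$ be the compact convex set of vectors $r$ satisfying

$$r_i=t,\quad-1\le r_j\le L\ \ (j\ne i),\quad|\langle r,\mathbf 1\rangle|,\,|\langle r,y\rangle|\le n^{3/4},\quad\operatorname{dist}(r,V)^2\le\sqrt n+\frac{(L+1)^2n}M.$$

Apply (A.6) with $W=\operatorname{span}(\mathbf 1,y)$ and $V'=V\cap W^\perp$. Every index is light for this $W$, so w.h.p. every $X_i$ is nonempty. From now on, fix a $V$ with this property for which the run succeeds with probability $1-o(1)$.

In a successful run, (T5) gives $r^l\in X_{i_l}$. All these vectors have norm $O(\sqrt n)$. For $l'<l$, the vector $r^{l'}$ belongs to the space $W$ of round $l$, so $|\langle r^l,r^{l'}\rangle|=O(n^{3/4})$. Consequently,

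$$\Big\|\frac1M\sum_{l\in I}r^l\Big\|^2=O\big(n/M+n^{3/4}\big)=o(n)\quad\text{for every }I\subseteq[M].\tag{A.7}$$

In an unsuccessful run, redefine each $r^l$ to be a fixed element of $X_{i_l}$.

**Step 5: averaging and rounding.** Taking expectations over the random indices, put

$$r^{(i)}=\frac1M\sum_{l=1}^M\mathbb E[r^l\mid i_l=i].$$

By convexity, $r^{(i)}\in X_i$. For every $T\subseteq[n]$,

$$\frac1n\sum_{i\in T}r^{(i)}=\mathbb E\Big[\frac1M\sum_{l:\,i_l\in T}r^l\Big].$$

This vector has norm $o(\sqrt n)$, uniformly in $T$. Indeed, successful runs obey (A.7), and unsuccessful runs contribute $o(1)\cdot O(\sqrt n)$.

Now let $|T|\ge\epsilon n$. By this norm bound, the set

$$J=\Big\{j:\sum_{i\in T}r^{(i)}_j>\epsilon|T|/2\Big\}$$

has size $o(n)$. For each $i\in T$, replace $r^{(i)}_j$ by $0$ for all $j\in J\setminus\{i\}$. This moves each vector by at most $L\sqrt{|J|}=o(\sqrt n)$. The modified vectors satisfy $r^{(i)}\ge-\mathbf 1$ and $r^{(i)}_i=t$. Their inner products with $\mathbf 1$ and $y$ are $o(n)$, their distances to $V$ are $o(\sqrt n)$, and

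$$\sum_{i\in T\setminus\{j\}}r^{(i)}_j\le\epsilon|T|/2\quad\text{for every }j.$$

By (T3), there are $\tilde r^{(i)}\in V$ with $\|\tilde r^{(i)}-r^{(i)}\|_\infty\le\eta=o(1)$. Put $u^{(i)}=\tilde r^{(i)}+(1+\eta)\mathbf 1$. Then $\mathbf 1+r^{(i)}\le u^{(i)}\le(1+2\eta)\mathbf 1+r^{(i)}$, so these vectors form an $\epsilon$-spike system on $T$. ∎

### A.6 Proof of Theorem 8

All estimates below hold w.h.p. Let $Z$ be the Gaussian matrix with rows $z_i-\mu e_1$, and let $g$ be its first column. By (T6), its operator norm is $O(\sqrt n)$. Let $(w^*,b^*)$ be the max-margin classifier, with $\|w^*\|=1$ and margin $\gamma^*$. Let $H$ be the set of indices at which this margin is attained. The optimality conditions give $w^*\in\operatorname{span}\{z_i:i\in H\}$.

*There are few support vectors.* The classifier $(e_1,0)$ shows that $\gamma^*\ge(1-o(1))\mu$. Averaging the margins gives $\gamma^*\le\langle w^*,\bar z\rangle\le\mu w_1^*+O(1)$. Hence $\|w^*-e_1\|=o(1)$, and $h=Zw^*$ satisfies $\|h-g\|=o(\sqrt n)$.

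Fix $s>0$. A positive fraction of each class has $g_i\le-s-1$, so each class contains an index with $h_i\le-s$. The margin at $x_i$ is $\mu w_1^*+h_i+y_ib^*$, so every $i\in H$ minimizes $h_i$ within its class. Therefore $|H|s^2\le\|h\|^2=O(n)$, with a constant independent of $s$. Since $s$ is arbitrary, $|H|=o(n)$.

*There is a weak separator that vanishes on $H$.* This is a neighborliness property in the sense of Donoho and Tanner (2005), and we prove the version we need. Let $D=\min(d-1,n/2)$, and let $\Xi$ consist of columns $2,\dots,D+1$ of $Z$. For a fixed $I\subset[n]$ with $|I|\le D/16$, consider two events:

- The row submatrix $\Xi_I$ has all singular values at least $\sqrt D/2$.
- The space $V_I=\{\Xi w':\Xi_Iw'=0\}$, viewed in $\mathbb R^{[n]\setminus I}$, satisfies the conclusion of (T3).

The space $V_I$ is uniformly random of dimension $D-|I|$. By (T6) and (T3), both events hold except with probability $e^{-c_0n}$, for a constant $c_0>0$. By a union bound, they hold simultaneously for all $I$ with $|I|\le c_1n$, where $c_1>0$ is a small constant. In particular, they hold for $I=H$.

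Let $a=\mathbf 1+g/\mu$. The first event provides $w'$ with $\Xi_Hw'=-a_H$ and $\|w'\|=O(\sqrt{|H|/D})=o(1)$. Thus $\|\Xi w'\|=o(\sqrt n)$. By the second event, we can subtract an element of $V_H$ to obtain a vector $\Xi w''$ that equals $-a_H$ on $H$ and is uniformly $o(1)$ elsewhere. This vector has norm $o(\sqrt n)$. Since $D\le n/2$, (T6) gives $\|w''\|=o(1)$.

Put $w=(1/\mu,w'',0,\dots,0)$. Then $\|w\|=o(1)$. Moreover, $\langle w,z_i\rangle=0$ for $i\in H$, and $\langle w,z_i\rangle=1+o(1)$ for $i\notin H$. It follows that $\langle w,w^*\rangle=0$.

*This separator can be made strict.* Given $c$, take the classifier $(w+\eta e_1,0)$ with $0<\eta\le\min\{\|w\|,1/(2c)\}$. It is $S$-accurate, and the perturbation lowers each of its margins by at most $c\eta\le1/2$. So it stays correct at every index outside $H$. On a fresh point, its margin is Gaussian with variance $o(1)$. The mean is at least $1/2$, with or without the perturbation. ∎

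### A.7 Proof of Theorem 10

In both cases $d\gg\ln n$. Let $\xi(v)$ denote the last $d-1$ coordinates of $v$. For each training point $x$, define the linear functional $\ell_x(v)=\langle\xi(x),\xi(v)\rangle/d$. W.h.p., $\ell_x(x)=1+o(1)$ and $\ell_x(x')=o(1)$ for all distinct training points $x,x'$. So for distinct $p,p'\in P$ and all $q\in\operatorname{conv}N$,

$$\ell_p(p-q)=1+o(1),\qquad\ell_p(p'-q)=o(1).$$

In particular, no $p\in P$ lies in $\operatorname{conv}N$. Also, the cones $C_p=\operatorname{cone}(p-N)$ meet pairwise only at $0$. Indeed, if $s(p-q)=s'(p'-q')$ with $s\ge s'>0$, then applying $\ell_p$ gives a contradiction.

We next prove the converse of (A.2). Suppose that $v$ transfers at $x\in N$. Then $\operatorname{conv}(N\cup\{x+v\})$ contains some $p\in P$. Otherwise, we could separate each $p$ from this hull using one neuron, and obtain an $S$-accurate network that labels $x+v$ as $-1$.

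Since $p\notin\operatorname{conv}N$, we can write $p=s(x+v)+(1-s)q$ with $0<s\le1$ and $q\in\operatorname{conv}N$. Thus $v-(p-x)\in C_p$. This also places $v$ in $C_p\setminus\{0\}$, so $p$ is determined by $v$. Hence the same $p$ serves every $x$ at which $v$ transfers, and

$$\tau_{\rm ReLU}(S)=\min_{p\in P}\ \inf\{\|v\|:v-(p-x)\in C_p\text{ for all }x\in N\}.$$

Condition on $p$. The $n/2$ vectors $p-x$, for $x\in N$, are independent Gaussians with identity covariance and mean $p+\mu e_1$. W.h.p. this mean has norm $\mu'=(1+o(1))\sqrt{4\mu^2+d}$. In particular, $\mu'\gg\sqrt{\ln n}$ and $d/\mu'^2\ll n$.

By Farkas' lemma, the constraints in the inner infimum are exactly (A.3) for these vectors, with $y=0$. After a rotation, the version of Theorem 4 without a bias (the note in Section A.3) applies. It shows that the infimum is $(1+o(1))\mu'n/2$ in the first case, and $(1+o(1))\mu'\Psi(n/2,d)$ in the second. This value is attained asymptotically along $p$ minus the mean of $N$. The failure probability is smaller than any inverse power of $n$, so a union bound over $p\in P$ proves the formula.

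Finally, suppose that $c(p-x_0)$ transfers at some $x\in N\setminus\{x_0\}$, where $c>0$. This vector lies in $C_p$, so $c(p-x_0)-(p-x)\in C_p$. Collecting the multiples of $p-x_0$ gives

$$c'(p-x_0)=s(p-q),\qquad s\ge1,\quad q\in\operatorname{conv}(N\setminus\{x_0\}).$$

Applying $\ell_p$ gives $c'=(1+o(1))s$, while applying $\ell_{x_0}$ gives $c'=o(s)$. This is a contradiction. ∎
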